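# A Short Proof that Inference in Probabilistic $\mathcal{ALC}$ is PEXP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Cozman and Polastro's theorem that inference in the probabilistic description logic CR$\mathcal{ALC}$ is **PEXP**-complete when numbers are written in binary. The reduction is many-one and uses no domino system, torus or rescaling: the queried probability *equals* the acceptance probability of a Turing machine. The proof extends to every logic between CR$\mathcal{EL}$ and CR$\mathcal{HO}_r\mathcal{IQ}$.

## 1 Introduction

The logic CR$\mathcal{ALC}$ attaches probabilities to the concepts and roles of $\mathcal{ALC}$. Given a domain size, a terminology describes a Bayesian network, which may be exponentially larger than its description. Cozman and Polastro showed that inference in such networks is **PEXP**-complete [7, Thm. 1]. Our subject is a simpler proof of that result.

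A small example shows the mechanism. Take $P(\mathsf{Tall})=P(\mathsf{likes})=1/2$ and

$$\mathsf{Contrary}\equiv\exists\mathsf{likes}.\top\sqcap\big((\mathsf{Tall}\sqcap\forall\mathsf{likes}.\neg\mathsf{Tall})\sqcup(\neg\mathsf{Tall}\sqcap\forall\mathsf{likes}.\mathsf{Tall})\big).$$

Suppose the domain has two elements and we learn that both are contrary. Then exactly one is tall, and each likes the other and nobody else. In so small a domain, the evidence settles everything except who plays which part.

We do the same with a computation. Each element holds a claim about one tape cell at one time, together with three claims that imply it. The evidence says that one element holds a claim about the verdict, and that every supporting claim is in turn held by some element. The domain is just large enough for this, so the elements must describe a single run.

Section 2 discusses earlier proofs and fixes notation. Section 3 states the theorem and derives its variants. The complete proof is in the Appendix.

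## 2 Probabilistic description logics and earlier proofs

The earlier proofs known to us go through tilings. The original one [7] has four stages. It invokes a translation of Turing machines into domino systems [3], and modifies the machine so that the translation preserves the number of solutions. It then adapts Tobies' axiomatization of an exponential torus [11], and finally recovers the number of tilings by rescaling a probability. Cozman and Mauá [6, Thms. 4 and 5] prove completeness explicitly under many-one reductions, again on a torus with two binary counters. None of the four stages is needed here. Their place is taken by one lemma on sets of deductions and one concept that copies a string along a role.

Several ingredients are borrowed. From [7] we keep the fair coins, the role of probability one that quantifies over the domain, and the use of the domain size to exclude duplicates. Passing bits along a role through value restrictions is standard [11]. Justifying a claim about a cell by three earlier claims is how alternating space simulates deterministic time [4]. Tight size bounds also enforce consistency in work on small proofs [1, Thm. 12], and binary domain sizes are known to make purely logical reasoning **NEXP**-hard [10]. Cancelling a factorial by conditioning appears in [5], for first-order specifications with equality. Our contribution is to let each element hold a *whole deduction*. The geometry, the transition rule and the input are then checked inside single elements, and roles only test strings for equality.

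We now recall the setting of [7]. Concepts are formed from concept names by $\neg$, $\sqcap$, $\sqcup$, $\exists r.C$ and $\forall r.C$, where $r$ is a role name, and $\top$ abbreviates a tautology. Call $y$ an *$r$-successor* of $x$ when $r(x,y)$ holds. Then $(\exists r.C)(x)$ says that some $r$-successor of $x$ satisfies $C$, and $(\forall r.C)(x)$ says that all of them do.

We work under the *Bayesian assumption*. The domain $\mathcal D$ has a given finite size $N$, and distinct individual names denote distinct fixed elements. Each role name has an assessment $P(r)=\beta$. Each concept name $C$ has exactly one of the following:

- a definition $C\equiv D$;
- an assessment $P(C)=\alpha$;
- a pair $P(C|C')=\alpha'$, $P(C|\neg C')=\alpha''$, with $C'$ a concept name.

Probabilities are rational, and dependencies between names are acyclic. The distribution over interpretations is obtained by visiting the names in dependency order. Defined atoms $C(x)$ are evaluated. Assessed atoms $C(x)$ and $r(x,y)$ are drawn with fresh randomness, and in the case of a pair the value of $C'(x)$ selects the probability.

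## 3 Complexity, from CR$\mathcal{EL}$ to CR$\mathcal{HO}_r\mathcal{IQ}$

A language belongs to **PEXP** when its members are the inputs on which some nondeterministic machine, running in time $2^{\mathrm{poly}}$, has a strict majority of accepting computations. We use the usual equivalent form.[^1] There are a deterministic machine $\mathbb M$ and polynomials $p\le q$ such that, for $m=2^{p(|w|)}$ and $T=2^{q(|w|)}$, the machine halts within $T$ steps on $(w,z)$ for all $z\in\{0,1\}^m$. The input $w$ is in the language exactly when more than half of these $z$ are accepted.

[^1]: In one direction, guess $z$. In the other, let $z$ consist of a list of nondeterministic choices, in a fixed padded format, and one spare bit. Return the verdict of the computation that the list describes, or the spare bit if it describes none. This doubles the difference between acceptances and rejections.

An instance of $\mathsf{INF}_B(Q)$ consists of a terminology, a size $N$, an assertion $A_0(a_0)$ and a set $\mathcal A$ of assertions (the Abox). The question is whether $Q=P(A_0(a_0)|\mathcal A)$ exceeds $1/2$. We take the answer to be NO when $P(\mathcal A)=0$, a case our reduction never produces.

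**Theorem 1 (from [7])** *With all numbers in binary, $\mathsf{INF}_B(Q)$ for* CR$\mathcal{ALC}$ *is* **PEXP***-complete under polynomial-time many-one reductions.*

The proof in the Appendix produces a query $Q=P(\mathsf{Accept}(a_0)|E(a_0))$ with $P(E(a_0))>0$. Even this single piece of evidence can be removed.

**Corollary 1** *Hardness holds with an empty Abox.*

*Proof.* Add a fresh name $B$ with $P(B)=1/2$, and define $A_0\equiv(E\sqcap\mathsf{Accept})\sqcup(\neg E\sqcap B)$. Then $P(A_0(a_0))-1/2=P(E(a_0))\,(Q-1/2)$. □

Two other logics are considered in [7]. In CR$\mathcal{EL}$, definitions use only $\sqcap$ and $\exists$, while assessments are as above. The logic CR$\mathcal{HO}_r\mathcal{IQ}$ extends CR$\mathcal{ALC}$ with qualified number restrictions, inverse roles, nominals inside restrictions, and acyclic role hierarchies given by pairs $P(r|s)=\beta'$, $P(r|\neg s)=\beta''$.

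**Theorem 2 (from [7])** *Theorem 1 holds for every logic between* CR$\mathcal{EL}$ *and* CR$\mathcal{HO}_r\mathcal{IQ}$.

*Proof.* Membership: Use the machine in the Appendix. It draws $r(x,y)$ after its parent $s(x,y)$, and it evaluates each new kind of restriction at $x$ by one scan of the domain.

Hardness: Express $\sqcup$ and $\forall$ through $\neg$, $\sqcap$ and $\exists$, and name every subconcept. As in [7], replace each definition $C'\equiv\neg C$ by $P(C'|C)=0$, $P(C'|\neg C)=1$. The result is a CR$\mathcal{EL}$ terminology that gives the original names the same joint distribution. □

## 4 Conclusion

The hardness of inference in CR$\mathcal{ALC}$ comes down to two facts. The logic can say that every premise held by an element is the conclusion held by some element. A domain size in binary can then leave room for only one conclusion per entry of an exponential computation table. Conditioning on the first statement yields a uniformly random run. The construction needs four roles, restrictions nested two deep, and only the probabilities $1/2$ and $1$.

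## A Proof of Theorem 1

We rely on two textbook facts. First, a deterministic machine can be simulated on one tape with polynomial slowdown [9, Ch. 2]. Second, if a property of pairs $(w,v)$ is decidable in polynomial time, then from $w$ and $1^\ell$ one can build in polynomial time a Boolean circuit that decides it for all $v\in\{0,1\}^\ell$ [2, Thm. 6.6 and Remark 6.7].

**Membership:** We sample the network, as in [8]. Let $d$ be the product of the denominators in the terminology. The random string supplies one spare bit, and one integer of $\lceil\log_2 d\rceil$ bits for each assessed ground atom. To *abstain* is to return the spare bit as the verdict.

If any of the integers is at least $d$, abstain. Otherwise compute an interpretation in dependency order, making an atom of probability $\alpha$ true when its integer is below $\alpha d$. If $\mathcal A$ fails, abstain. If $\mathcal A$ holds, accept exactly when $A_0(a_0)$ does. With a table for each role and subconcept, this takes time polynomial in $N$ and the input length, hence exponential time.

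Let $\rho>0$ be the probability that all the integers are below $d$. Given that event, the interpretation has distribution $P$. Abstentions cancel, so

$$\Pr[\text{accept}]-\Pr[\text{reject}]=\rho\,\big(P(A_0(a_0),\mathcal A)-P(\neg A_0(a_0),\mathcal A)\big).$$

This is positive exactly on YES instances.

**Hardness:** Fix a language in **PEXP** and an input $w$, and take $\mathbb M$, $m$ and $T\geq m$ as in Section 3. We may assume that $\mathbb M$ has one two-way infinite tape, with $z$ in cells $-m,\dots,-1$ and $w$ starting at cell $0$. We may also assume that the head starts and halts at cell $0$, and that a halting configuration repeats forever.

Let $c_z(t,i)$ be the symbol in cell $i$ at time $t$, tagged with the state if the head is there. These values lie in a fixed finite set $\Gamma$, and $c_z(T,0)$ shows the verdict. As the head moves at most one cell per step, there is a fixed function $\delta:\Gamma^3\to\Gamma$ such that, for $t\ge1$,

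$$c_z(t,i)=\delta\big(c_z(t-1,i-1),\,c_z(t-1,i),\,c_z(t-1,i+1)\big).\tag{1}$$

*Deductions.* A *site* is a pair of integers $(t,i)$ with $0\le t\le T$ and $|i|\le T-t$. The sites form a triangle with *apex* $(T,0)$. We take the domain size to be their number,

$$N=(T+1)^2.$$

A *claim* is a triple $(t,i,\gamma)$ with $(t,i)$ a site and $\gamma\in\Gamma$. It is *true for $z$* if $\gamma=c_z(t,i)$. A *deduction at $(t,i)$* is a quadruple of claims, a *conclusion* $f_0$ and *premises* $f_1,f_2,f_3$, of the following form.

- If $t\ge1$, then $f_j=(t-1,\,i+j-2,\,\gamma_j)$ for $j=1,2,3$ and some $\gamma_j\in\Gamma$, and $f_0=(t,i,\delta(\gamma_1,\gamma_2,\gamma_3))$.
- If $t=0$, then $f_0=f_1=f_2=f_3=(0,i,\gamma)$. Here $\gamma$ is either bit when $-m\le i<0$. Otherwise it is the initial value of cell $i$, which depends only on $w$.

A set of deductions is *closed* if it has a member at the apex and every premise of a member is the conclusion of a member.

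Let $S_z$ be the set of deductions whose four claims are true for $z$. By (1), $S_z$ has exactly one member at each site and is closed. Different strings $z$ give different sets, because the sites $(0,-m),\dots,(0,-1)$ display $z$.

**Lemma 1** *Every closed set $S$ of at most $N$ deductions equals $S_z$ for some $z$.*

*Proof.* There is a member of $S$ at the apex. A member at $(t,i)$ with $t\ge1$ forces members at $(t-1,i-1)$, $(t-1,i)$ and $(t-1,i+1)$. So $S$ has a member at each of the $N$ sites, and therefore exactly one.

Read $z$ from the conclusions at $(0,-m),\dots,(0,-1)$. All conclusions at time $0$ are then true for $z$. Suppose those at time $t-1$ are true. By closure, so are the premises of each member at time $t$, and by (1) so is its conclusion. Thus $S\subseteq S_z$, and both sets have $N$ members. □

*The terminology.* Identify claims with $n$-bit strings by writing $t$, $i+T$ and $\gamma$ in binary fields of fixed width. Then $n$ is polynomial in $|w|$. Introduce concept names $X_{j,k}$ for $0\le j\le3$ and $1\le k\le n$, and roles $r_1,r_2,r_3,u$, with

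$$P(X_{j,k})=P(r_1)=P(r_2)=P(r_3)=1/2,\qquad P(u)=1.$$

Each element $x$ thus holds four strings $f_j(x)=X_{j,1}(x)\cdots X_{j,n}(x)$. Write $f(x)$ for this quadruple. Given $w$, each of the following properties of its $4n$ bits is decidable in polynomial time:

- $\mathsf{Valid}$: $f(x)$ is a deduction;
- $\mathsf{Apex}$: $f_0(x)$ is a claim at the apex;
- $\mathsf{Accept}$: $f_0(x)$ is a claim whose symbol is tagged with the accepting state.

Indeed, the tests only add and compare binary integers and look up $\delta$ and $w$. We define the three concepts by the corresponding circuits, with one Boolean definition per gate. The remaining definitions, where $j=1,2,3$, are

$$\mathsf{Link}_j\equiv\exists r_j.\top\;\sqcap\;\mathop{\sqcap}_{k=1}^{n}\Big((X_{j,k}\sqcap\forall r_j.X_{0,k})\sqcup(\neg X_{j,k}\sqcap\forall r_j.\neg X_{0,k})\Big),$$

$$E\equiv\mathsf{Apex}\sqcap\forall u.(\mathsf{Valid}\sqcap\mathsf{Link}_1\sqcap\mathsf{Link}_2\sqcap\mathsf{Link}_3).$$

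So $\mathsf{Link}_j(x)$ holds exactly when $x$ has an $r_j$-successor and every such successor $y$ has $f_0(y)=f_j(x)$. The terminology is acyclic and meets the Bayesian assumption. Both it and the binary numeral $N$ are computable from $w$ in polynomial time.

*The probability.* A *world* assigns truth values to all atoms $X_{j,k}(x)$ and $r_j(x,y)$. Worlds are equally likely. Each determines all other atoms, with $u$ holding of every pair.

Suppose a world satisfies $E(a_0)$. Then $\{f(x):x\in\mathcal D\}$ is a closed set of at most $N$ deductions, so by Lemma 1 it equals $S_z$ for a unique $z$. Hence $f$ is a bijection from $\mathcal D$ to $S_z$ that sends $a_0$ to the member at the apex. The members of $S_z$ have distinct conclusions, so for each $x$ and $j$ exactly one $y$ has $f_0(y)=f_j(x)$. Therefore $\mathsf{Link}_j$ leaves no freedom in the roles:

$$r_j(x,y)\iff f_0(y)=f_j(x).\tag{2}$$

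Conversely, take any $z$ and any bijection $f:\mathcal D\to S_z$ that sends $a_0$ to the member at the apex, and define the roles by (2). The resulting world satisfies $E(a_0)$, because $S_z$ is closed.

The worlds satisfying $E(a_0)$ therefore fall into $2^m$ classes, one for each $z$, all of size $(N-1)!$. In particular $P(E(a_0))>0$. In the class of $z$ we have $f_0(a_0)=(T,0,c_z(T,0))$, so $\mathsf{Accept}(a_0)$ holds there exactly when $\mathbb M$ accepts $(w,z)$. Consequently

$$P(\mathsf{Accept}(a_0)\,|\,E(a_0))=\frac{\#\{z\in\{0,1\}^m:\mathbb M\text{ accepts }(w,z)\}}{2^m},$$

which exceeds $1/2$ if and only if $w$ is in the language. □
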